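# THE COST OF TILTING A KERNEL DENSITY ESTIMATOR TO UNIMODALITY UNDER HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurate a kernel density estimator can be after it has been made unimodal by reweighting, or tilting, the data. The kernel is compactly supported and vanishes to integer order $k$ at the ends of its support. The density is smooth and unimodal, with a nondegenerate mode and regularly decreasing tails of size $|x|^{-r}$. For bandwidths of size $n^{-1/5}$, we prove that no nonnegative weights giving a unimodal estimate have integrated squared error of smaller order than $n^{-(4k-1)(2r-1)/\{5(kr+1)\}}$. The error of Hall and Huang's $L_2$ tilt has exactly the order of the larger of this quantity and $n^{-4/5}$. That tilt is first-order equivalent to the unconstrained estimator if and only if $r>(4k+3)/(4k-2)$. For power-divergence tilts with index in $(0,1]$ and bounded weights, the threshold rises to $(4k+1)/(2k-1)$, and we find the rate up to a logarithmic factor. Thus kernels of the same order, which without the constraint differ only in a constant, can give different polynomial rates.

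*Key words and phrases:* Bandwidth, heavy tails, Lipschitz percolation, lower bound, power divergence, tilting, unimodality.

## 1. Introduction

A kernel estimate of a heavy-tailed density has many spurious modes, but they contribute little to integrated squared error. One might therefore expect them to be cheap to remove. Hall and Huang (2002), referred to below as HH, proposed removing them by tilting the empirical distribution, in the manner of Hall and Presnell (1999). They showed that for a class of compactly supported densities the constraint has no first-order effect.

For polynomial tails their results are much weaker. If the density decreases like $|x|^{-r}$, their Theorem 3.3 bounds the integrated squared error of the $L_2$ tilt by about $n^{-4(r-1)/\{5(r+2)\}}$. This falls short of $n^{-4/5}$ for every $r$. For Cauchy data it is about $n^{-1/5}$, and their bound for power-divergence tilts does not tend to zero.

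In this paper we find how far those bounds can be improved, for smooth unimodal densities with polynomial tails and compactly supported kernels of finite smoothness. The answer depends on how the kernel meets the axis. We give a lower bound that holds for all nonnegative weights simultaneously, and show that the $L_2$ tilt attains it whenever it exceeds the usual error. We also show that power-divergence tilts, with weights bounded as in HH, can be slower by a power of $n$, because they return the mass lost in the tails by inflating the whole estimate.

To our knowledge the bounds of HH have remained the best available for these estimators, and no lower bound has been given. Later work has largely developed other devices, such as data sharpening (Hall and Kang (2005)) and additive adjustment (Wolters and Braun (2018)), or has used tilting to reduce bias (Doosti and Hall (2016)). Hall, Minnotte and Zhang (2004) showed that the choice among compactly supported kernels affects the mode counts of the unconstrained estimator.

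Our proofs borrow several ideas. From HH we take the addition of a small concave bump at the mode, and the observation that deleting all data beyond a point preserves monotonicity. The path counting in Lemma 5.1 adapts that of Lipschitz percolation (Dirr, Dondl, Grimmett, Holroyd and Scheutzow (2010)). Matching moments with positive weights at scattered points is familiar from quadrature (Mhaskar, Narcowich and Ward (2001)). Krieg and Sonnleitner (2024) showed, for Sobolev approximation, that the largest gaps between random points need not cost a logarithm.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent with density $f$, and put $K_h(x)=h^{-1}K(x/h)$. For a vector $w$ define
$$g_w(x)=n^{-1}\sum_i w_iK_h(x-X_i),\qquad \langle w\rangle=n^{-1}\sum_i w_i .$$
The conventional estimator $\hat f$ has every $w_i=1$. The estimator tilted by a probability vector $p$ is $\hat f(\cdot|p)=g_{np}$. A function is unimodal if it is nondecreasing up to some point and nonincreasing thereafter.

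Write $\|\cdot\|$ for the $L_2$ norm. Let $\hat p$ be any minimiser of
$$I(p)=\|\hat f(\cdot|p)-\hat f\|^2$$
subject to unimodality. For $0<\rho\le1$, the power divergence of Cressie and Read (1984) is a multiple of $\langle\psi(np)\rangle$, where
$$\psi(v)=\frac{1-v^\rho+\rho(v-1)}{\rho(1-\rho)}\quad(\rho<1),\qquad \psi(v)=v\log v-v+1\quad(\rho=1).$$
As in Theorem 3.3 of HH, we fix $B>1$ and let $\bar p$ be any minimiser of the divergence subject to unimodality and $\max_i p_i\le B/n$.

We impose three conditions.

**(i)** $K$ is a symmetric probability density with support $[-1,1]$, and $K'>0$ on $(-1,0)$. For an integer $k\ge1$, its restriction to $[-1,1]$ has $k+2$ continuous derivatives, $K^{(j)}(-1+)=0$ for $0\le j<k$, and $a\equiv K^{(k)}(-1+)>0$.

**(ii)** $f$ is positive with two continuous derivatives, $f'$ vanishes only at $0$, and $f''(0)<0$. For some $r>1$, as $|x|\to\infty$,
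$$f(x)\asymp|x|^{-r},\qquad |f'(x)|\asymp|x|^{-r-1},\qquad f''(x)=O(|x|^{-r-2}).$$

**(iii)** The bandwidth is nonrandom and $h\asymp n^{-\alpha}$, where $0<\alpha<1$.

The Epanechnikov, biweight and triweight kernels have $k=1,2,3$. Kernels with $k\ge3$ satisfy the smoothness assumptions of HH. Student's $t$ densities satisfy (ii), with $r-1$ degrees of freedom.

The results are expressed in terms of
$$b_n=\max\{1,\ (n^kh^{k+1})^{1/(kr+1)}\}.$$
Informally, this quantity arises as follows. Near $x$ there are about $m=nhx^{-r}$ data per bandwidth, and each produces two jumps in the $k$th derivative of the estimate. To remain monotone despite these jumps, the estimate must lose a fraction of order $m^{-k}$ of its height per bandwidth. The true density loses a fraction of order $h/x$. The two fractions balance at $x=b_n$, and beyond that point the estimate must fall too fast. Note that there are still polynomially many data per bandwidth at $b_n$, so the obstruction is not caused by outliers.

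## 3. Theoretical Properties

We abbreviate "with probability tending to 1" to whp. Our first result applies to every method of choosing weights, even one that uses knowledge of $f$.

**Theorem 3.1.** *Assume (i)–(iii). There is $c>0$ such that, whp, every nonnegative vector $w$ for which $g_w$ is unimodal satisfies*
$$\|g_w-f\|^2\ge c\,b_n^{1-2r},\qquad \|g_w-\hat f\|^2\ge c\,b_n^{1-2r},\qquad \langle(w-1)^2\rangle\ge c\,b_n^{1-r}.$$

In particular, no unimodal tilt is $L_2$-consistent if $\alpha\ge k/(k+1)$, although $\hat f$ is. The loss is due to tilting and not to unimodality. Indeed, since $f$ is a competitor, a unimodal density chosen to be nearly closest to $\hat f$ in $L_2$ has error of no larger order than $\hat f$.

Next we show that the bound is attained. Write $Y_n\asymp_p y_n$ if $Y_n/y_n$ and its reciprocal are both $O_p(1)$. When $\alpha=1/5$, call a tilt $p$ *first-order equivalent* to $\hat f$ if $I(p)=o_p(n^{-4/5})$. This property implies
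$$\|\hat f(\cdot|p)-f\|\,/\,\|\hat f-f\|\to1\quad\text{in probability},$$
which is the conclusion of (3.3) and (3.4) in HH.

**Theorem 3.2.** *Assume (i)–(iii), with $\alpha\le1/5$. Then*
$$I(\hat p)=O_p(b_n^{1-2r})+o_p(h^4),\qquad \|\hat f(\cdot|\hat p)-f\|^2\asymp_p h^4+b_n^{1-2r}. \tag{3.1}$$
*If $\alpha=1/5$, so that $b_n\asymp n^{(4k-1)/\{5(kr+1)\}}$, then $\hat p$ is first-order equivalent to $\hat f$ if and only if*
$$r>r_I\equiv\frac{4k+3}{4k-2}.$$

Changing $\alpha$ does not restore the usual rate. If $r<r_I$, Theorems 3.1 and 3.2 show that the best order of error for $\hat p$, over $0<\alpha<1$, is $n^{-4\alpha^*}$, where
$$\alpha^*=\frac{k(2r-1)}{4(kr+1)+(k+1)(2r-1)}<\frac15 .$$

A smoother kernel does restore it. For $k\ge2$, our proof of the first part of (3.1) allows $a=0$. Hence, for an infinitely differentiable, compactly supported, symmetric and strictly unimodal kernel, $\hat p$ is first-order equivalent to $\hat f$ for every $r>1$.

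Our last result describes power-divergence tilting.

**Theorem 3.3.** *Assume (i)–(iii), with $\alpha=1/5$, and let $0<\rho\le1$ and $B>1$. There are constants $A,c,\gamma>0$ and random scalars $z_n\to1$ in probability such that, whp, $\bar p$ exists and*
$$\|\hat f(\cdot|\bar p)-z_n\hat f\|^2\le(\log n)^Ab_n^{1-2r}+n^{-4/5-\gamma}, \tag{3.2}$$
$$I(\bar p)\le(\log n)^Ab_n^{2-2r}+n^{-4/5-\gamma}. \tag{3.3}$$
*If $r\le r_D\equiv(4k+1)/(2k-1)$, then also, whp,*
$$z_n-1\ge c\,b_n^{1-r},\qquad I(\bar p)\ge c\,b_n^{2-2r}. \tag{3.4}$$
*Thus $\bar p$ is first-order equivalent to $\hat f$ if and only if $r>r_D$. For $r<r_D$, its integrated squared error is of order $b_n^{2-2r}$, up to a logarithmic factor.*

The contrast between the two tilts has a simple explanation. Mass of order $b_n^{1-r}$ must be moved in from the tails. Spread over an interval of length $b_n$, it costs $b_n^{1-2r}$. A power divergence instead distributes it in proportion to $\hat f$, at a cost of $b_n^{2-2r}$.

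We do not know whether the logarithm in (3.3) is needed. At $r=r_I$ and $r=r_D$ the theorems rule out first-order equivalence, but do not give the limit of the ratio of errors.

## 4. Numerical Properties

Table 1 evaluates the theorems for three common kernels; it involves no simulation.

*Table 1. Critical tail indices, and orders of integrated squared error for Cauchy data, when $h\asymp n^{-1/5}$. Logarithms are ignored in the last column.*

| Kernel | $r_I$ | $r_D$ | Cauchy, $\hat p$ | Cauchy, $\bar p$ |
|---|---|---|---|---|
| Epanechnikov | $7/2$ | $5$ | $n^{-3/5}$ | $n^{-2/5}$ |
| Biweight | $11/6$ | $3$ | $n^{-4/5}$ | $n^{-14/25}$ |
| Triweight | $3/2$ | $13/5$ | $n^{-4/5}$ | $n^{-22/35}$ |

The Epanechnikov kernel, classically the optimal one, has the least favourable thresholds. For Cauchy data, the best rate that $\hat p$ attains with it is $n^{-2/3}$, at $\alpha=1/6$.

HH found by simulation that the power-divergence tilt with $\rho=1$ was relatively biased at the mode. Their normal example lies outside our conditions, but (3.2) and (3.4) exhibit an effect of the same kind.

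## 5. Technical Arguments

Put $\ell=\log n$. We write $L$ for a fixed power of $\ell$, and $c,C$ for positive constants; all three may change between appearances. Let $P$ and $P_n$ be the true and empirical distributions. For a function $u$, the vector $uw$ has components $u(X_i)w_i$. Inequalities for derivatives hold almost everywhere.

We use four elementary facts. First, let $R$ be the ordinary $(k+1)$st derivative of $K$ on $(-1,1)$, and put $R_h=h^{-1}R(\cdot/h)$. In the sense of distributions,
$$h^{k+1}K_h^{(k+1)}=a\delta_{-h}-(-1)^ka\delta_h+R_h. \tag{5.1}$$

Second, apply Bernstein's inequality to the intervals whose ends are $j/n$ quantiles. Whp, for all intervals $J$,
$$|P_n(J)-P(J)|\le C\big[\{\ell P(J)/n\}^{1/2}+\ell/n\big]. \tag{5.2}$$
If $\phi$ vanishes outside $J$, then $|\int\phi\,d(P_n-P)|$ is at most this bound times the total variation of $\phi$. We work throughout on this event.

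Third, for Lipschitz $u$,
$$|g_{uw}'(x)-u(x)g_w'(x)|\le C\sup_{|y-x|\le h}|u'(y)|\ \frac1{nh}\sum_{|X_i-x|\le h}|w_i|. \tag{5.3}$$

Fourth, by the Cauchy–Schwarz inequality,
$$(g_w-\hat f)^2\le \hat f\,g_{(w-1)^2}. \tag{5.4}$$

The following lemma serves for both the lower and the upper bounds.

**Lemma 5.1.** *Let $N$ be an integer lying between two fixed positive powers of $n$. Put $d=h/N$, and let $1/L\le\sigma\le1$. Suppose that some of the cells $[jd,(j+1)d)\subset[0,n]$ are marked, and that any $l$ distinct cells are all marked with probability at most $q^l$. Let $U$ be the union of the marked cells.*

*There is $c_0=c_0(k)>0$ such that, if $q\le c_0\sigma^3$, the following holds with probability $1-O(n^{-1})$. Some smooth $\Phi\ge0$ vanishes to the left of $\inf U-h$ and satisfies, for $|x|\le n$ and $1\le i\le k$,*
$$\Phi(x+h)-\Phi(x-h)\ge1_U(x)-\sigma,\qquad d^i|\Phi^{(i)}(x)|\le\sigma,$$
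$$h^{-1}\int_{x-h}^{x+h}\Phi\le\sigma,\qquad \Phi(x)\le2\ell^2 .$$

**Proof.** Let $\tau$ be a small multiple of $\sigma$, depending only on $k$. For integers $j$ define
$$\Gamma(j)=\tau\min\{u+|v|:\ j=2Nu+v,\ u,v\in\mathbb Z,\ u\ge0\}.$$
Then $\Gamma$ is subadditive, $\Gamma(j)=\tau|j|$ for $j\le0$, and $\sum_je^{-\Gamma(j)/2}\le15\tau^{-2}$. For large $n$ we have $2N\tau\ge1$.

A *chain* is a sequence $z_1,\dots,z_l$ of distinct marked indices. Its *cost* at $j$ is
$$S=\sum_{i<l}\Gamma(z_{i+1}-z_i-2N)+\Gamma(j-z_l-N),$$
and its *value* at $j$ is $l-S$. Let $H(j)$ be the maximum of $0$ and all values at $j$. Subadditivity gives
$$|H(j+1)-H(j)|\le\tau,\qquad H(j+N)\ge H(j-N)-\tau .$$
It also shows that $H(j)=0$ if $j+N$ does not exceed the least marked index, since then $S\ge\Gamma(-2Nl)\ge l$.

If $z$ is marked then $H(z+N)\ge H(z-N)+1$. When $H(z-N)=0$, use the chain consisting of $z$ alone. Otherwise append $z$ to a best chain at $z-N$. Should $z$ already occur in that chain, as $z_i$, cut the chain after $z_i$ instead. This loses $l-i$ points but saves a cost of at least $\Gamma\{-2N(l-i+1)\}\ge l-i+1$.

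Next, for each $j$ and for small $c_0$,
$$E\sum_{\text{chains}}e^{l-S/2}\le\sum_{l\ge1}(15eq\tau^{-2})^l\le\tau. \tag{5.5}$$
A chain of positive value contributes at least $e^{l/2}$ to this sum. Hence, outside an event of probability $O(n^{-2})$, all chains of positive value at any $|j|\le2n/d$ have $S<l<\ell^2$. In that case $H(j)\le\ell^2$ and $e^{H(j)}\le1+Z_j$, where $Z_j$ is the sum of $e^{l-S}$ over chains with $S<\ell^2$.

The chains in $Z_j$ use only indices within $\ell^2/\tau$ of $j-N$, modulo $2N$. Put $D=\lceil3\ell^2/\tau\rceil$ and $p=\lfloor N/D\rfloor$. The sums $Z_{j+iD}$, for $0\le i<p$, therefore involve disjoint sets of cells. Expanding the product, and bounding as at (5.5), gives
$$E\prod_{i<p}(1+Z_{j+iD})\le(1+\tau)^p.$$
Thus $\sum_{i<p}\log(1+Z_{j+iD})\le2\tau p$, except with probability $e^{-\tau p}$. Since $p$ exceeds a power of $n$, we may take a union bound over $j$. It follows that $H$ averages at most $2\tau$ over every run of $pD\ge N/2$ consecutive indices in the relevant range.

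Finally, let $\phi$ be the convolution of $1_{[0,1]}$ with a smooth symmetric density supported on $[-\frac12,\frac12]$. Its integer translates sum to 1, and $\phi\ge\frac12$ on $[0,1]$. The function $\Phi(x)=2\sum_jH(j)\phi(x/d-j)$ has the stated properties. ∎

**Proof of Theorem 3.1.** Fix $\sigma$ so that $a(1-\sigma)-\sigma\sup|R|\ge a/2$. Put $y=Ab_n$, where $A$ is a large constant, and $N=\lceil(b_n/h)^{1/k}\rceil$. Then $N\ge nhb_n^{-r}$.

Mark those cells in $[y,2y]$ that contain a datum. We may take $q=ndf(y)\le CA^{-r}$, so Lemma 5.1 applies. Let $\Psi=\zeta\Phi$, where the smooth cut-off $0\le\zeta\le1$ equals 1 on $[y+3h,2y-3h]$, vanishes outside $[y+2h,2y-2h]$, and has $\zeta^{(i)}=O(h^{-i})$. Then $h^k|\Psi^{(k)}|\le CN^k$. Note that $\Psi$ does not depend on the weights.

Suppose $w\ge0$ and $g=g_w$ is nonincreasing on $[y,2y]$. By (5.1) and integration by parts,
$$n^{-1}\sum_iw_iT_i=-h^{k+1}\int\Psi^{(k)}g'\le ChN^kg(y), \tag{5.6}$$
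where
$$T_i=a\Psi(X_i+h)-(-1)^k\Big\{a\Psi(X_i-h)+\int\Psi(x)R_h(x-X_i)\,dx\Big\}.$$

If $X_i\in[y+4h,2y-4h]$ then $X_i\in U$. Since $\Phi\ge0$, we then have $T_i\ge a/2$, whatever the parity of $k$. The mass that $n^{-1}w$ places on these points is at least
$$\int_{y+5h}^{2y-5h}g\ge(y-10h)\,g(2y).$$
The other nonzero $T_i$ are $O(\ell^2)$. They arise from points in $[y+h,y+4h]\cup[2y-4h,2y-h]$, whose mass is at most $10hg(y)$. As $h(N^k+\ell^2)\le Cb_n$, (5.6) yields
$$g(2y)\le CA^{-1}g(y), \tag{5.7}$$
where $C$ does not depend on $A$. The mirror image of (5.7) holds in the left tail.

A unimodal $g$ is monotone, in the appropriate direction, on at least one of the two half-lines; say on $[0,\infty)$. By (ii), we may fix $A$ so large that $CA^{-1}\le f(3y)/\{4f(y/2)\}$. There are two cases.

- If $g(y)\ge2f(y/2)$, then $g-f\ge f(y/2)$ on $[y/2,y]$.
- Otherwise $g(2y)\le f(3y)/2$, and $f-g\ge f(3y)/2$ on $[2y,3y]$.

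Hence $|\int_J(g-f)|\ge cb_n^{1-r}$ for one of four nonrandom intervals $J$, each of length at most $y$.

For these intervals, $\int_J(\hat f-f)$ has mean $o(b_n^{1-r})$ and variance $O(b_n^{1-r}/n)$, and $nb_n^{1-r}\to\infty$. So whp the same lower bound holds with $\hat f$ in place of $f$. The Cauchy–Schwarz inequality now gives the first two assertions.

For the third, $|\int_J(g-\hat f)|\le n^{-1}\sum|w_i-1|$, where the sum is over the $O(nb_n^{1-r})$ data within $h$ of $J$. Apply the Cauchy–Schwarz inequality again. ∎

The upper bounds rest on the next construction.

**Lemma 5.2.** *Assume (i)–(iii), with $\alpha\le1/5$, and let $0<\epsilon<\frac12$. There is a nonrandom $b\asymp b_n$ and, whp, a vector $w$ with the following properties.*

*(a) $0\le w_i\le1+\epsilon$ for all $i$; $w_i\ge1-\epsilon$ if $\frac12\le|X_i|<b$; and $w_i=0$ if $|X_i|\ge b$.*

*(b) $g_w$ is unimodal, and $g_w'(x)/f'(x)\ge\frac12$ for $\frac12\le|x|\le b$.*

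*(c) $\|g_w-\hat f\|^2=O_p(b^{1-2r})+o_p(h^4)$, and $\langle w\rangle=P\{(-b,b)\}+O_p(hb^{-r})+o_p(h^2)$.*

*(d) Let $\alpha=1/5$ and $0\le\beta\le r$, and put $\chi_\beta(x)=\{1+\min(|x|,b)\}^{-\beta}$. For some $\gamma>0$,*
$$\langle\chi_\beta(w-1)^2\rangle\le Lb^{1-r-\beta}+n^{-4/5-\gamma},$$
*and the last term may be omitted if $\beta\le1$.*

**Proof.** We treat the mode and the right tail; the left tail is handled in the same way. Weights not otherwise specified equal 1. Note that $n^{-1}=O(h^5)$.

*Step 1: the mode.* Let $M\ge0$ be smooth, symmetric, unimodal and compactly supported, with $M''\le-1$ on $[-3,3]$. Put
$$u(x)=1+h^2\ell^4M\{x/(h\ell)\}.$$
Then $(fu)''\le-c\ell^2$ on $[-3h\ell,3h\ell]$. Also $(fu)'$ has the sign of $f'$, and is at least as large in absolute value.

By (5.2), $g_u'$ differs from $K_h*(fu)'$ by $O(h\ell^{1/2})$, uniformly. So $g_u'$ has the sign of $-x$ for $h\ell/2\le|x|\le1$. If $k\ge2$, then $g_u''$ differs from $K_h*(fu)''$ by $O(\ell^{1/2})$, and so is negative on $[-2h\ell,2h\ell]$. In that case $g_u$ is unimodal on $[-1,1]$, and we use the weights $u(X_i)$.

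If $k=1$, a further change is needed. Let $\theta$ maximise $g_u$ on $[-h\ell,h\ell]$; it is an interior point. All jumps of $g_u'$ are upward, so $g_u'(\theta)=0$. Put $t_0=\ell^2/n$. For $t\ge t_0$ with $\theta+t\le2h\ell$,
$$g_u'(\theta+t)\le-c\ell^2t+Ch^{-2}\{\ell\min(t,h)/n\}^{1/2}. \tag{5.8}$$
For $t>h$, this follows from the uniform bound above. For $t\le h$, split $u(\cdot)\{K_h'(\theta+t-\cdot)-K_h'(\theta-\cdot)\}$ into two pieces of length $t$ and variation $O(h^{-2})$, and one of length at most $2h$ and variation $O(th^{-3})$. Then apply (5.2).

Now multiply $u(X_i)$ by $1-\omega(|X_i-\theta|-h)$. Here $\omega(t)=1$ for $|t|\le t_0$, $\omega(t)=(t_0/t)^{1/2}$ for $t_0<t\le h$, and $\omega=0$ elsewhere. Consider the resulting slope at $\theta+t$.

- Suppose $t_0\le t\le h/2$. Every downweighted point made a nonnegative contribution to this slope. The points in $[\theta+h,\theta+h+t)$, of which there are at least $cnt$, alone lower it by $ch^{-2}(t_0t)^{1/2}=ch^{-2}\ell(t/n)^{1/2}$. This exceeds the last term in (5.8).
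- Suppose $t>h/2$. The slope changes by $O\{h^{-2}(t_0h)^{1/2}\}=O(h\ell)$, and not at all if $t>3h$. The first term on the right of (5.8) dominates.
- Suppose $|t|<t_0$. No point of positive weight produces a jump here. By (5.1) and (5.2), the second derivative is $h^{-2}\{f(0)\int R+o(1)\}$, which is negative because $\int R=-2a$.

The case $t\le-t_0$ is symmetric, so the estimate is unimodal on $[-1,1]$.

For every $k$, the changes made in this step contribute $O(Lh^3)$ to $\langle|w-1|\rangle$ and $O(Lh^5)$ to $\langle(w-1)^2\rangle$. By (5.4), their effect on the estimate has squared norm $O(Lh^5)$.

*Step 2: blocks in the tail.* We choose constants in the following order: a small $\eta$ with $1/\eta$ an integer, a large $Q$, and a small $\nu$. In Steps 2–4, the constants $C$ do not depend on these choices. Put
$$m(x)=nhx^{-r},\qquad x_1=(nh^3)^{1/(r+2)},\qquad \kappa=(r+2)/(2k-1).$$
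Then
$$(b_n/x_1)^\kappa=m(b_n)=(b_n/h)^{1/k}, \tag{5.9}$$
and this quantity exceeds a positive power of $n$. Take multiples of $h$ satisfying $x_0\sim x_1^{1/2}$, $b\sim\nu b_n$ and $x_2\sim b\ell^{-4}$. For an interval $J$, let $\Delta(J)$ be the supremum of $|P_n(J')-P(J')|/P(J)$ over subintervals $J'$.

In the *middle zone* $[x_0,x_2)$, cut each $[x,x+h)$, for $x$ a multiple of $h$, into $N_x=\lceil\ell^2(x/x_1)^\kappa\rceil$ equal blocks. By (5.9), each block has expected count at least of order $\ell^2$. Therefore (5.2) gives
$$\Delta(J)\le C\{\ell N_x/m(x)\}^{1/2}=o(1),\qquad (|J|/h)^k\Delta(J)=o(h/x). \tag{5.10}$$
The second bound uses the identity $m(x)^{-1/2}(x_1/x)^{(r+2)/2}=h/x$.

In the *outer zone* $[x_2,2b)$, call an interval *regular* if each of its $1/\eta$ equal parts $J'$ satisfies $|P_n(J')/P(J')-1|\le\eta$. A regular interval has $\Delta\le C\eta$. Choose $\delta$ so that $h/\delta$ is a power of 2 and $Q\le n\delta f(2b)<2Q$.

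Start from the intervals of length $h$, which are regular by (5.2). Halve an interval whenever it is longer than $\delta$ and both its halves are regular. The intervals that remain are the blocks. Put $s=(\delta/h)^k$. By (5.9), and for small $\nu$,
$$s\le CQ^k\nu^{kr+1}h/b\le\eta h/b. \tag{5.11}$$

*Step 3: compensating for long blocks.* For $t=2,4,8,\dots$, mark those dyadic cells of length $t\delta$ in the outer zone that have an irregular half. Let $U_t$ be their union. By (5.2), no cell is marked if $t>\ell^2$, and $U_t$ does not meet $[x_2,2x_2]$.

For disjoint intervals $J_i$ and real $\theta_i$,
$$E\exp\Big\{\sum\theta_inP_n(J_i)\Big\}\le\exp\Big\{\sum nP(J_i)(e^{\theta_i}-1)\Big\}.$$
Chernoff's bound therefore gives the product bound required by Lemma 5.1, with $q_t=4\eta^{-1}\exp(-\eta^3tQ/6)$. Put $\sigma_t=\eta t^{-k-1}$, and choose $Q$ so that $q_t\le c_0\sigma_t^3$ for all $t$. For $t\le\ell^2$, let $\Phi_t$ be the function supplied by the lemma. Define
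$$W=s\sum_tt^k1_{U_t},\qquad \Phi(x)=s\sum_tt^k\{\Phi_t(x+h)+\Phi_t(x-h)\}.$$

An outer block $J$ containing $x$ either has length $\delta$ or is marked, so $(|J|/h)^k\le s+W(x)$. Since $\sum_tt^k\sigma_t\le\eta$,
$$\Phi(x+h)-\Phi(x-h)\ge W(x+h)+W(x-h)-2s,\qquad h^{-1}\int_{x-h}^{x+h}(\Phi+W)\le Cs. \tag{5.12}$$
For the second bound, note that the first implies $W\le\Phi+2s$. Moreover $\Phi+W\le Ls$, and $h^i|\Phi^{(i)}|\le2\eta$ for $1\le i\le k$.

Put $G(x)=-x^{-r}\Phi(x)$ and $\xi=h^kG^{(k)}/f$. Both vanish to the left of $x_2$, and $|\xi|\le C\eta$.

*Step 4: the weights.* On each block $J$, in either zone, take $w_i=1+\pi_J(X_i)$. Here $\pi_J$ is the polynomial of degree less than $k$ for which
$$\mu_J=\{(1+\pi_J)P_n-(1+\xi)P\}\big|_J$$
annihilates all polynomials of degree less than $k$.

Such a polynomial exists. Indeed, $\Delta(J)$ is small and $f$ is nearly constant on $J$, so $\int_J\pi^2dP_n\ge cP(J)\sup_J\pi^2$ for all $\pi$ of degree less than $k$. The same inequality gives
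$$\sup_J|\pi_J|\le C\{\Delta(J)+\sup_J|\xi|\}\le C\eta .$$

Integrating $\mu_J$ a total of $k$ times, we obtain $\sum_J\mu_J=h^kF^{(k)}$. The contribution of each block to $F$ vanishes outside that block, and on $J$,
$$|F(x)|\le Cx^{-r}(|J|/h)^k\{\Delta(J)+\sup_J|\xi|\}. \tag{5.13}$$
Thus $F=o(hx^{-r-1})$ in the middle zone, by (5.10). In the outer zone, $|F|\le x^{-r}(s+W)$ for small $\eta$.

On $[x_0,2b)$, the weighted empirical measure equals $P+h^k(F+G)^{(k)}$. By (5.2), the restriction of $P_n-P$ to $(-\infty,x_0)$ contributes $o(x^{-r-1})$ to the slope at $x\ge\frac12$, because $\ell(x_0/x_1)^{r+2}\to0$. Hence, by (5.1), uniformly for $\frac12\le x\le b$,
$$hg_w'(x)=\{1+o(1)\}hf'(x)+\mathcal T(F+G)(x),$$
where
$$\mathcal TF(x)=aF(x+h)-(-1)^kaF(x-h)+R_h*F(x).$$

Replacing $(x\pm h)^{-r}$ by $x^{-r}$ in these expressions costs $o(sx^{-r})$. Using $\Phi\ge0$ and the second part of (5.12), we find
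$$\mathcal TF(x)\le ax^{-r}\{W(x+h)+W(x-h)\}+Csx^{-r}+o(hx^{-r-1}),$$
$$\mathcal TG(x)\le-ax^{-r}\{\Phi(x+h)-\Phi(x-h)\}+Csx^{-r}.$$
By (5.11) and the first part of (5.12), the sum of these is at most $\{C\eta+o(1)\}hx^{-r-1}$. For small $\eta$, therefore, $g_w'\le f'/2$ on $[\frac12,b]$.

Finally, reset $w_i=0$ for $X_i\ge b$. At $x\le b$ this removes only nonnegative contributions to the slope. At $x>b$ all remaining contributions are nonpositive. This proves (a) and (b).

*Step 5: the cost.* On $[\frac12,b-h]$,
$$g_w-\hat f=-K_h*\{(P_n-P)|_{[x_0,\infty)}\}+h^kK_h^{(k)}*(F+G).$$
The first term has expected squared norm $O\{x_0^{1-r}/(nh)\}=o(h^4)$. The squared norm of the second is at most $C\int_{x_0}^{b}(F+G)^2$.

In the middle zone, (5.10) and (5.13) give $F^2\le C\ell x^{-r}/(nh)$, whose integral is $o(h^4)$. In the outer zone $|F+G|\le Lsx^{-r}$, which contributes $o(b^{1-2r})$. Beyond $b-h$ we use $g_w\le2\hat f$, and
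$$E\int_{b-h}^\infty\hat f^2=O\{b^{1-2r}+b^{1-r}/(nh)\}=O(b^{1-2r}). \tag{5.14}$$
The mass placed on $[x_0,b)$ is $P\{[x_0,b)\}+h^kG^{(k-1)}(b)$, and the last term is $O(hb^{-r})$. Since $n^{-1/2}=o(h^2)$, (c) follows.

For (d), each middle block contributes at most $CP(J)\Delta(J)^2\le C\ell/n$ to $\langle(w-1)^2\rangle$. The middle zone therefore contributes to the weighted sum at most
$$L\int_{x_0}^{x_2}\frac{x^{1-\beta}\{1+(x/x_1)^\kappa\}}{nh}\,\frac{dx}x\le L\Big(\frac{x_0^{1-\beta}}{nh}+b^{1-r-\beta}\Big).$$
Here we used (5.9), and the fact that the first factor of the integrand is convex in $\log x$. Data beyond $x_2$ contribute at most $Lb^{1-r-\beta}$, and Step 1 contributes at most $L/n$. If $\beta\le1$, all these terms are bounded by $Lb^{1-r-\beta}$, because $1/(nh)\le b^{-r}$. If $\beta>1$, the extra terms are at most $n^{-4/5-\gamma}$. ∎

**Proof of Theorem 3.2.** Take $w$ from Lemma 5.2. We put the missing mass back near $\pm b$. Let $x_3=\nu'b$ and
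$$u(x)=1+\tau\{(|x|/x_3)^\gamma-1\}_+,\qquad 0\le\tau\le1 .$$
Then $|u'|\le\gamma u/|x|$. By (5.2), (5.3) and part (b) of the lemma, $g_{uw}$ is unimodal provided $\gamma>0$ is a sufficiently small constant.

When $\tau=1$, the data in $[2x_3,3x_3]$ give $\langle(u-1)w\rangle\ge cx_3^{1-r}$. This exceeds $P(|X_1|\ge b)$ if $\nu'$ is a sufficiently small constant. So we may choose $\tau$ to make the two quantities equal, and then
$$\langle uw\rangle=1+O_p(hb^{-r})+o_p(h^2).$$

Since $u$ is bounded on $[-b,b]$, the calculation at (5.14) gives $\|g_{uw}-g_w\|^2=O_p(b^{1-2r})$. Hence the feasible vector $p=uw/(n\langle uw\rangle)$ satisfies $I(p)=O_p(b^{1-2r})+o_p(h^4)$. The same bound holds for $\hat p$.

Next, $\|\hat f-f\|^2\asymp_ph^4$. The upper bound is standard, and the lower bound follows from
$$\int(\hat f-f)f''=\tfrac12h^2\{1+o(1)\}\,\|f''\|^2\int x^2K(x)\,dx+O_p(n^{-1/2}).$$
If $b_n^{1-2r}=o(h^4)$, the triangle inequality now gives the second part of (3.1). Otherwise, it gives the upper bound and Theorem 3.1 gives the lower bound.

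For $\alpha=1/5$, the first case occurs exactly when $r>r_I$. In the second case, Theorem 3.1 excludes first-order equivalence. ∎

**Proof of Theorem 3.3.** All statements below hold whp. Put $\lambda=b_n^{1-r}$. Take $w$ from Lemma 5.2, with $\epsilon$ small and $(1+\epsilon)^2<B$. We use the facts that $\psi(v)\asymp(v-1)^2$ on $[0,2B]$, and that
$$\psi(zv)=z^\rho\psi(v)+\psi(z)+z\psi'(z)(v-1). \tag{5.15}$$

By part (d) of the lemma, $\langle(w-1)^2\rangle\le L\lambda$. Therefore $w/\langle w\rangle$ is feasible, $\bar p$ exists by compactness, and $v=n\bar p$ satisfies $\langle(v-1)^2\rangle\le L\lambda$. In particular $g_v\to f$ in $L_1$. Being unimodal, $g_v$ must then be nonincreasing on $[\frac12,\infty)$ and nondecreasing on $(-\infty,-\frac12]$.

*Step 1: splicing $w$ and $v$.* Call $x$ *calm* if
$$(nh)^{-1}\sum_{|X_i-x|\le2h}|v_i-1|\le\epsilon f(x).$$
For $1\le y\le b$, the integral of the left side over $[y,2y]$ is at most $(L\lambda y^{1-r})^{1/2}$, by the Cauchy–Schwarz inequality. The points of $[y,2y]$ that are not calm thus have measure at most $Ly(y/b)^{(r-1)/2}$. This is less than $y/2$ for $y\le b_*$, where $b_*$ is a power of 2 and $b/b_*$ is of the order of a sufficiently large power of $\ell$.

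Fix $0<\beta\le r$, and define a continuous function $\chi$ as follows. On $[-1,1]$, $\chi=1$. Across each $[2^j,2^{j+1}]\subset[1,b_*]$, $\log\chi$ decreases by $\beta\log2$, at a constant rate on the calm points and not at all elsewhere. Beyond $b_*$, $\chi$ is constant. The definition on the left is analogous. Then
$$|\chi'|\le C\chi/|x|,\qquad c\chi_\beta\le\chi\le L\chi_\beta .$$

We claim that, if $|y_1-1|\le\epsilon$ and $1-\epsilon\le y_2\le1$, the vector
$$v^*=y_1\chi w+y_2(1-\chi)v \tag{5.16}$$
is bounded by $B$ and gives a unimodal estimate. The bound is clear. On $[-\frac12,\frac12]$ we have $g_{v^*}=y_1g_w$. For $x\ge\frac12$, apply (5.3) to $\chi$ and $y_1w-y_2v$, obtaining
$$g_{v^*}'(x)=y_1\chi(x)g_w'(x)+y_2\{1-\chi(x)\}g_v'(x)+\text{remainder}.$$
The remainder vanishes unless $x\le b_*+h$ and there is a calm point within $h$ of $x$. In that case it is at most $C\epsilon\chi(x)f(x)/x$. For small $\epsilon$, it is dominated by the first term, by part (b) of the lemma. The left side is treated similarly, proving the claim.

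*Step 2: upper bounds.* Put $z=\langle\chi v\rangle/\langle\chi w\rangle$, which tends to 1, and $V=v/z$. For $\tau=o(1)$ with $\tau\ge0$, put $\tau'=\tau\langle(1-\chi)V\rangle/\langle\chi w\rangle=O(\tau)$ and
$$V^*=(1+\tau')\chi w+(1-\tau)(1-\chi)V.$$
Then $\langle V^*\rangle=\langle V\rangle$, and $zV^*$ has the form (5.16). The optimality of $v$, together with (5.15), gives $\langle\psi(V)\rangle\le\langle\psi(V^*)\rangle$. By convexity,
$$\langle\psi(V)\rangle\le\big\langle\chi\,\psi\{(1+\tau')w\}\big\rangle+\big\langle(1-\chi)\,\psi\{(1-\tau)V\}\big\rangle. \tag{5.17}$$
Taking $\tau=0$, and using part (d) of the lemma with a slightly smaller $\gamma$, we obtain
$$\langle\chi(V-1)^2\rangle\le C\langle\chi(w-1)^2\rangle\le\mathcal E_\beta\equiv Lb^{1-r-\beta}+n^{-4/5-\gamma}.$$

By (5.2), $\hat f\le C\chi_r$. So $\hat f(x)\le C\chi(X_i)$ whenever $|x-X_i|\le h$, and (5.4) gives
$$\|g_v-z\hat f\|^2\le C\mathcal E_\beta. \tag{5.18}$$
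With $\beta=r$ and $z_n=z$, this is (3.2).

With $\beta=r-1$, the expected value of $\langle1/\chi_\beta\rangle$ is $O(\ell)$. The corresponding $z$ therefore satisfies
$$(z^{-1}-1)^2=\langle V-1\rangle^2\le\langle\chi(V-1)^2\rangle\langle1/\chi\rangle\le L\mathcal E_{r-1}.$$
Together with (5.18), this gives (3.3).

*Step 3: lower bound.* Let $\beta=r$ and $r\le r_D$. The latter condition is equivalent to $\lambda^2\ge cn^{-4/5}$, so $\tau=\mathcal E_r^{1/2}$ is $o(\lambda)$.

With this $\tau$, the first term on the right of (5.17) is $O(\tau^2)$. In the second term we may replace $1-\chi$ by 1, since $\psi\ge0$. Applying (5.15), and noting that $\psi''(1)=1$, we find
$$\langle\psi(V)\rangle\le(1-\tau)^\rho\langle\psi(V)\rangle+\tau(1-z^{-1})+C\tau^2 .$$
As $1-(1-\tau)^\rho\ge\rho\tau$, it follows that
$$1-z^{-1}\ge\rho\langle\psi(V)\rangle-C\tau .$$
Now $g_V$ is unimodal, so Theorem 3.1 gives $\langle\psi(V)\rangle\ge c\lambda$. Hence $z_n-1\ge c\lambda$. By (5.18),
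$$I(\bar p)^{1/2}\ge(z_n-1)\|\hat f\|-C\tau\ge c\lambda,$$
which proves (3.4). The remaining assertions follow from $\|\hat f-f\|^2\asymp_pn^{-4/5}$. ∎
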